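# When an Intermediate λ Wins: Least-Squares λ Policy Iteration on a Small Batch in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Thiery & Scherrer (2010) observed that Least-Squares λ Policy Iteration, run on one small batch, can perform best at an intermediate λ. We prove this for the fixed-point version of their algorithm, in a family of Gaussian control problems with noisy rewards, low-rank dynamics and no approximation error. The number of features $p$ and the batch size $L$ grow proportionally, and then the number of iterations grows. Below an explicit ratio $L/p$, the policies of LSPI (λ = 1) are no better than random play. Between this ratio and a second, smaller one, every λ in an explicit interval gives strictly better policies than both LSPI and Fitted Value Iteration (λ = 0). Slightly below the second ratio, both extremes are no better than random play, while intermediate values still learn. The gain comes from policy oscillations, which persist and dissipate variance. With zero rewards and memoryless dynamics, we also compute the exact stability threshold, which is a U-shaped function of λ.

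## 1. Introduction

We study how the parameter λ of approximate λ-Policy Iteration affects the learned policy, when the value function is linear and all iterations share one small batch of transitions.

λ-Policy Iteration (λPI; Bertsekas & Ioffe, 1996) interpolates between Value Iteration and Policy Iteration. Its least-squares version LSλPI (Thiery & Scherrer, 2010) reuses a single off-policy batch. It ranges from Fitted Value Iteration at λ = 0 to LSPI (Lagoudakis & Parr, 2003) at λ = 1. The experiments of Thiery and Scherrer suggest a **bias-variance trade-off**: with many samples λ only affects speed, while with few samples an intermediate value can be best. They also show that, with the fixed-point method, the limit of a convergent run solves an equation in which λ does not appear. A lasting advantage must therefore come from the choice among fixed points, or from runs that do not converge.

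**Error propagation** results bound the loss in terms of the error made at each iteration (Thiery & Scherrer, 2010; Scherrer, 2013). **Finite-sample** analyses bound these errors (Kearns & Singh, 2000; Antos et al., 2008; Lazaric et al., 2012; Scherrer et al., 2015). Some of these bounds display a trade-off, but upper bounds cannot show that one λ is better than another. Sharp characterizations are available for the evaluation of a fixed policy (Perdomo et al., 2022), including **high-dimensional limits** for LSTD (Brellmann et al., 2023). In control, each policy depends on the very batch that evaluates it. The policies may also oscillate, which is usually treated as a defect (Bertsekas, 2011). Figure 1 compares these works.

| Analysis | control | single batch | varies λ or the depth | sharp |
|---|:-:|:-:|:-:|:-:|
| Kearns & Singh (2000) | | | × | |
| Antos et al. (2008) | × | × | | |
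| Lazaric et al. (2012) | × | | | |
| Scherrer et al. (2015) | × | | × | |
| Perdomo et al. (2022); Brellmann et al. (2023) | | × | | × |
| This article (Gaussian model) | × | × | × | × |

*Figure 1. Statistical analyses related to LSλPI.*

In this article, we derive the high-dimensional limit of LSλPI in a Gaussian model, with exact linear solves, exact greedy steps and full reuse of the batch. To our knowledge, this gives the first proof that scarcity of data alone can make an intermediate λ strictly better than both extremes for this algorithm. The proof shows that the iterates keep oscillating, and that for small positive λ each oscillation removes variance.

Two ideas come from other fields. Tracking inner products between iterates, with an instability at gain one, is the mean-field approach to random recurrent networks (Sompolinsky et al., 1988; Molgedey et al., 1992). Our case λ = 0 is a calculation of that kind. Revealing a Gaussian matrix one direction at a time is the technique of Bolthausen (2014) and Bayati & Montanari (2011). The new difficulty is that for λ > 0 the update is both implicit and discontinuous.

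Section 2 describes the control problem and the behavior of exact λPI on it. Section 3 turns to LSλPI and states the results, which are proved in Section 4.

## 2. Exact case: a Gaussian control problem

The following parameters stay fixed as the dimension $p$ grows:

- integers $A\ge2$ and $d\ge1$;
- a discount factor $\gamma\in(0,1)$, a variance $v>0$ and a reward noise level $\sigma\ge0$;
- a vector $\theta\in\mathbb R^d$ and a $d\times d$ matrix $M$ with $\|M\|\le1$;
- an initial weight $w_0\in\mathbb R^d\setminus\{0\}$.

We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^p$, write $\Pi$ for the projection onto them, and extend $M$ by zero. Norms are Euclidean norms or the induced operator norms, and $\hat w=w/\|w\|$.

A state $s=(x,\psi_1,\dots,\psi_A)$ consists of a position and $A$ offered vectors, all in $\mathbb R^p$. An action picks one vector $\psi$ among $\pm\psi_1,\dots,\pm\psi_A$ and produces the afterstate
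$$\phi(s,a)=x+\sqrt v\,\psi .$$
The reward is $\langle\theta,\phi(s,a)\rangle$ plus an independent $N(0,\sigma^2)$ noise. The next state has position $M^{\mathsf T}\phi(s,a)$ and fresh independent offers drawn from $N(0,I_p)$.

For a value function $Q=b+\langle w,\phi\rangle$, the greedy policy $\pi_w$ picks the signed offer $\psi^w$ that maximizes $\langle\psi,w\rangle$. Ties are broken in a fixed order. Let $\mu$ and $V$ be the mean and variance of $\max_{j\le A}|g_j|$, for independent standard normal variables $g_j$. We will see that $0<V\le1/2$. When $A=2$, this maximum has the law of $(|g_1|+|g_2|)/\sqrt2$, so $V=1-2/\pi$.

The Bellman operators of the policies $\pi_w$ preserve functions of the form $b+\langle w,\phi\rangle$. With $w^*=(I-\gamma M)^{-1}\theta$, substitution into the Bellman equation gives
$$Q^{\pi_w}=\langle w^*,\phi\rangle+\frac{\gamma\sqrt v\,\mu}{1-\gamma}\,\langle w^*,\hat w\rangle .$$
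The policy $\pi_{w^*}$ is optimal, and the uniformly random policy has value $Q^{\rm unif}=\langle w^*,\phi\rangle$. For $\theta\neq0$ we therefore measure a policy by its **score**
$$\frac{Q^{\pi_w}-Q^{\rm unif}}{Q^*-Q^{\rm unif}}=\frac{\langle w,w^*\rangle}{\|w\|\,\|w^*\|},$$
which is 1 for optimal play and 0 for random play.

The weights $m_k$ of exact λPI satisfy $m_0=w_0$ and
$$m_{k+1}=\theta+\gamma M\big((1-\lambda)m_k+\lambda m_{k+1}\big). \tag{1}$$
Their distance to $w^*$ contracts by the factor $\gamma(1-\lambda)/(1-\lambda\gamma)$ at each iteration. In the exact case, λ therefore affects only the speed, and λ = 1 finishes in one step.

## 3. Approximate case: LSλPI on one batch

### Approximation architecture

We use the features $(1,\phi)$, so there is no approximation error. The batch contains $L$ independent transitions. They are drawn off-policy, in such a way that the afterstates $\phi_i$ have law $N(0,I_p)$. We assume that $L/p\to\alpha>1$, and set
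$$\tau=\frac1{\alpha-1},\qquad \rho^2=\gamma^2v\tau,\qquad \nu^2=\|w^*\|^2+\tau\sigma^2 .$$
The gain $\rho$ increases as the batch shrinks.

Let $\Phi$ be the $L\times p$ matrix with rows $\phi_i$. Let $\Psi_1,\dots,\Psi_A$ be the matrices of offers at the next states, and $\sigma\zeta$ the vector of reward noises. The entries of $\Phi$, the $\Psi_j$ and $\zeta$ are independent standard normal variables.

A **pattern** $\pi$ is a choice of one action at each of the $L$ next states. We write $\Psi_\pi$ for the matrix of the chosen signed offers.

### 3.1. Fixed-point method (FP)

Let $\pi_k$ be the greedy pattern of $w_k$. The FP method defines $Q_{k+1}$ as the least-squares fit of the targets
$$r_i+\gamma\big[(1-\lambda)Q_k+\lambda Q_{k+1}\big]\big(s_i',\pi_k(s_i')\big).$$
Let $G$ be the pseudo-inverse of $\Phi$ after its columns are centered. Then $G\Phi=I$ and $G\mathbf 1=0$, so the update reads
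$$w_{k+1}=\theta+\sigma G\zeta+K_{\pi_k}u_k, \tag{2}$$
where
$$u_k=(1-\lambda)w_k+\lambda w_{k+1},\qquad K_\pi=\gamma M+\gamma\sqrt v\,G\Psi_\pi .$$
The intercept is then determined uniquely and has no effect on the policy. The system (2) is almost surely nonsingular, because $\det(I-\lambda K_\pi)$ is a nonzero polynomial in $\Psi_\pi$ for each of the finitely many patterns.

### 3.2. Performance

Let $J_k(\lambda)$ be the limit in probability, as $p\to\infty$, of the score of $\pi_{w_k}$. Define two sample ratios,
$$\alpha_{\rm PI}=1+\gamma^2v,\qquad \alpha_{\rm VI}=1+\gamma^2vV .$$
They correspond to $\rho=1$ and $\rho^2V=1$.

**Theorem 1 (An intermediate λ beats both extremes).** *In the model above, assume $\theta\ne0$ and $\sigma>0$. In each of the following cases, $J_k(\lambda)$ exists and is deterministic.*

1. *If $\alpha\le\alpha_{\rm PI}$, then $J_k(1)=0$ for every $k\ge1$.*
2. *For every $\alpha>1$,*
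$$\lim_{k\to\infty}J_k(0)=\frac{\|w^*\|}{\nu}\sqrt{\max(1-\rho^2V,\,0)} .$$
*This limit is zero exactly when $\alpha\le\alpha_{\rm VI}$.*
3. *If $\alpha_{\rm VI}\le\alpha<\alpha_{\rm PI}$ and $0<\lambda<\min\big(V,\frac{\rho-1}{2\rho}\big)$, then*
$$\liminf_{k\to\infty}J_k(\lambda)>\max\Big(\lim_{k\to\infty}J_k(0),\ \lim_{k\to\infty}J_k(1)\Big).$$
4. *If $0<\lambda<\min\big(V,\frac{1-\sqrt V}{2}\big)$, there is $\alpha_\lambda<\alpha_{\rm VI}$ such that $\liminf_kJ_k(\lambda)>0$ for every $\alpha\in(\alpha_\lambda,\alpha_{\rm VI}]$. At these ratios both extremes have limiting score zero.*
5. *If $\alpha>1+9\gamma^2v$, then $\lim_kJ_k(\lambda)$ is the same for all $\lambda\in[0,1]$.*

For $A=2$, part 4 covers every $\lambda\in(0,0.19]$.

Off-policy stability is classically tested with zero rewards and nonzero initial weights (Baird, 1995). In that setting the trade-off has a closed form.

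**Theorem 2 (Exact stability threshold).** *Assume $\theta=0$, $\sigma=0$ and $M=0$. If $0\le\lambda<1$ and $\lambda\rho<1$, then for every $k$, in probability,*
$$\|w_k\|^2\longrightarrow\Gamma^k\|w_0\|^2,\qquad \Gamma=\frac{\rho^2V(1-\lambda)^2}{1-\lambda^2\rho^2}.$$
*Hence the limiting weights decay to $w^*=0$ if and only if*
$$\alpha>1+\gamma^2v\big[V(1-\lambda)^2+\lambda^2\big]. \tag{3}$$
*The right side is smallest at $\lambda=V/(1+V)$.*

### 3.3. Discussion

The two terms in (3) explain the trade-off. The old estimate has weight $1-\lambda$ and is read at its own maximizer, where its variance is $V$. The new estimate has weight $\lambda$ and is read at an action that it did not choose, where its variance is 1. When the two estimates are decorrelated, mixing them gives less variance than using either alone. For $A=2$, the bracket in (3) is about $0.363$ at λ = 0 and about $0.267$ at the optimum. It tends to 1 as λ tends to 1.

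With nonzero rewards the estimates are correlated, but part of the gain survives as long as they keep differing. This is why the effect appears on small batches and disappears on large ones. It agrees qualitatively with the Tetris experiments of Thiery and Scherrer, where lowering λ helped with 1,000 samples and did not help with 10,000.

The results are specific to this model and to the FP method. The limit in $p$ is taken before the limit in $k$, and the comparison concerns long-run policies, without early stopping. The saving in samples is by a constant factor. We do not prove that (3) remains the exact threshold for $0<\lambda<1$ when rewards are nonzero.

## 4. Proofs

Constants $C,c>0$ do not depend on $p$. "With high probability" means with probability tending to one.

### 4.1. Preliminaries

**Gaussian identities.** For $w\neq0$ and $u$ in a Euclidean space, define the centered random variables
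$$S_wu=\langle\psi^w,u\rangle-\mathbb E\langle\psi^w,u\rangle,\qquad Y(w)=S_ww,$$
viewed as elements of $L^2$. Let $u^\perp$ be the component of $u$ orthogonal to $w$. The choice of action is independent of the offers' components along $u^\perp$, so
$$S_wu=\langle u,\hat w\rangle Y(\hat w)+S_wu^\perp,\qquad \|S_wu\|^2=V\langle u,\hat w\rangle^2+\|u^\perp\|^2, \tag{4}$$
and the two terms of the sum are orthogonal.

The probability that $w$ and $w'$ choose different actions depends only on their angle, and vanishes with it. By Cauchy–Schwarz, so does $\|S_w-S_{w'}\|$, uniformly in the dimension. Thus $\langle S_wu,S_{w'}u'\rangle$ is a continuous function of the Gram matrix of the four vectors wherever $w,w'\ne0$.

For unit vectors with inner product $r$, the Hermite expansion of $g\mapsto\max_j|g_j|$ gives
$$\langle Y(w),Y(w')\rangle=\kappa(r)=\sum_{n\ge1}a_nr^n,\qquad a_n\ge0,\quad \sum_na_n=V,\quad\sum_nna_n=1 .$$
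The last equality holds because the gradient of this function has norm one almost everywhere. The function is even, so $a_1=0$ and $V\le1/2$. We also obtain
$$V-\kappa(r)\le1-r,\qquad \lim_{r\uparrow1}\frac{V-\kappa(r)}{1-r}=1 . \tag{5}$$
For vectors with cosine $r$, we have $\|Y(w)-Y(w')\|^2=V(\|w\|-\|w'\|)^2+2\|w\|\|w'\|(V-\kappa(r))$. Hence $Y$ is 1-Lipschitz.

**The regression matrix.** In an orthonormal basis of $\mathbf 1^\perp$, the centered design is an $(L-1)\times p$ standard Gaussian matrix $[X,\Phi']$, where $X$ has $d$ columns. Let $\Phi''$ be the projection of $\Phi'$ onto the orthogonal complement of the columns of $X$. Let $G'$ consist of the last $p-d$ rows of $G$. The partitioned regression formula gives
$$G'=(\Phi'')^+,\qquad \Pi Gy=X^+y-X^+\Phi'G'y . \tag{6}$$

Standard results on Gaussian matrices (Bai & Silverstein, 2010) give $\operatorname{tr}G^{\mathsf T}G\to\tau$ in probability. They also give, with high probability,
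$$\|G\|,\ \|X^+\|\le C/\sqrt L, \tag{7}$$
and $\|\Psi_j\|\le C\sqrt L$. Since $\Psi_\pi^{\mathsf T}\Psi_\pi\preceq\sum_j\Psi_j^{\mathsf T}\Psi_j$, we then have $\|\Psi_\pi\|\le C\sqrt L$ and $\|K_\pi\|\le C$ for all patterns. These events are imposed once, outside the union bounds below.

**Lemma 1.** *Let $0<t<1$ and $\|y\|\le C\sqrt L$. Write $\operatorname{var}(y)$ for the sample variance of the entries of $y$. Each of the following events, intersected with (7), has probability at most $Ce^{-cpt^2}$.*

*(a) $\big|\|Gy\|^2-\operatorname{tr}(G^{\mathsf T}G)\operatorname{var}(y)\big|>t$, when $y$ is independent of $\Phi$.*

*(b) $\|\Pi Gy\|>t$, conditionally on $\Phi''$ and on variables independent of $\Phi$, when $y$ is a function of these.*

*Proof.* The law of $G$ is invariant under rotations of $\mathbf 1^\perp$. Part (a) follows from concentration of Lipschitz functions on the sphere (Vershynin, 2018).

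For (b), we use (6). Given $\Phi''$, the column space of $X$ is a uniform $d$-dimensional subspace of a space of dimension at least $cp$. This controls $X^+y$. Given $X$ and $\Phi''$, the vector $X^+\Phi'G'y$ is centered Gaussian with covariance $\|G'y\|^2(X^{\mathsf T}X)^{-1}$, which has norm at most $C/L$ under (7). ∎

### 4.2. Limit dynamics

A **limit trajectory** is a sequence $w_k=m_k+n_k$ in a Hilbert space, with $m_k$ given by (1), $n_k\perp\mathbb R^d$ and $n_0=0$, such that for all $i,j\ge0$,
$$\langle n_{i+1},n_{j+1}\rangle=\tau\sigma^2+\rho^2\langle y_i,y_j\rangle,\qquad y_j=S_{w_j}u_j . \tag{8}$$
As before, $u_j=(1-\lambda)w_j+\lambda w_{j+1}$. The bias is $m_k-w^*$ and the variance is $\|n_k\|^2$. When $\sigma>0$, no $w_k$ can vanish.

**Proposition 2.** *Assume $\lambda\rho<1$. As long as its terms $w_0,\dots,w_{k-1}$ are nonzero, the limit trajectory exists up to time $k$ and is unique up to isometry. The first $d$ coordinates and the Gram matrix of the iterates (2) up to time $k$ converge in probability to those of the limit trajectory.*

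*Proof.* **Uniqueness.** Suppose $w_0,\dots,w_k$ are known. Write $n_{k+1}=P+\iota e$, where $P\in\operatorname{span}(n_1,\dots,n_k)$ and $e$ is a unit vector orthogonal to $\mathbb R^d$ and to the past.

Put $\xi_j=(\sqrt\tau\sigma,\rho y_j)$. By (8), the map $\xi_j\mapsto n_{j+1}$ extends to an isometry. We have
$$\xi_k=\xi(P)+\lambda\rho\iota\,(0,S_{w_k}e),\qquad \xi(P)=\Big(\sqrt\tau\sigma,\ \rho S_{w_k}\big((1-\lambda)w_k+\lambda m_{k+1}+\lambda P\big)\Big).$$
The unit vector $(0,S_{w_k}e)$ is orthogonal to $\xi(P)$ and to $\xi_0,\dots,\xi_{k-1}$. So $P$ is the isometric image of the projection of $\xi(P)$ onto the span of $\xi_0,\dots,\xi_{k-1}$. This is a fixed-point equation for a contraction of modulus $\lambda\rho$, and it determines $P$. Then $(1-\lambda^2\rho^2)\iota^2=\|\xi(P)\|^2-\|P\|^2$ determines $\iota^2$.

By compactness and continuity, it now suffices to show that the actual iterates are bounded with high probability and satisfy (1) and (8) up to errors that vanish in probability. We argue by induction on $k$.

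**Step 1: truncated iterates for prescribed patterns.** Fix a deterministic sequence of patterns $\boldsymbol\pi=(\pi_0,\dots,\pi_{k-1})$, and write $K_j=K_{\pi_j}$. With $\ell=\lceil\log^2p\rceil$, define $\tilde w_0=w_0$ and
$$h_j=\theta+\sigma G\zeta+(1-\lambda)K_j\tilde w_j,\qquad \tilde w_{j+1}=\sum_{i<\ell}(\lambda K_j)^ih_j .$$

Let $g\sim N(0,I_p)$ be independent of the data. List $w_0$ and the vectors $K_j^ih_j$ and $K_j^ig$, for $j<k$ and $0\le i\le\ell$, in the order in which they are computed. Apply Gram–Schmidt, adding a new direction by a fixed rule whenever a vector is dependent. This gives an orthonormal family $e_1,\dots,e_N$, with $N=O(\log^2p)$, spanning a space $E$.

Each $e_l$ is a function of $\Phi,\zeta,g$ and the products $\Psi_ae_{l'}$ with $l'<l$. Therefore $Z=(\Psi_ae_l)_{a,l}$ is a standard Gaussian array independent of $(\Phi,\zeta)$. In particular, *the law of $(Z,\Phi,\zeta)$ does not depend on $\boldsymbol\pi$.*

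**Step 2: an estimate for all nearly greedy patterns.** Identify $E$ with $\mathbb R^N$ through this basis. Fix a $p^{-4}$-net $\mathcal X$ of the unit sphere, of size $\exp(O(\log^3p))$. Say that $\boldsymbol\pi$ is *compatible* with $(x_0,\dots,x_{k-1})\in\mathcal X^k$ if, in every row and for every $j$, the offer chosen by $\pi_j$ maximizes the inner product with $x_j$ to within $p^{-2}$.

We claim that for every $\eta>0$, with high probability, every compatible pair satisfies
$$\begin{aligned}\Big|\big\langle G(t\zeta+\Psi_{\pi_i}u),\,G(t'\zeta+\Psi_{\pi_j}u')\big\rangle-\tau\big(tt'+\langle S_{x_i}u,S_{x_j}u'\rangle\big)\Big|&\le\eta,\\ \|\Pi G(t\zeta+\Psi_{\pi_i}u)\|&\le\eta,\end{aligned} \tag{9}$$
for all $i,j<k$, all $t,t'\in[-1,1]$ and all $u,u'$ in the unit ball of $E$.

For a given pair, both compatibility and (9) depend only on $(Z,\Phi,\zeta)$. By Step 1, the expected number of compatible pairs violating (9) can be computed using one array $Z$ for all $\boldsymbol\pi$. We count only outcomes in which (7) holds and $\operatorname{tr}G^{\mathsf T}G$ is sufficiently close to $\tau$.

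Fix the net points. Let $U$ be the number of rows in which two actions are within $p^{-2}$ of each other for some $x_j$. Rows have this property independently, with probability $O(p^{-2})$. At most $(2A)^{kU}$ sequences are compatible, and
$$\mathbb E\big[(2A)^{kU}\mathbf 1_{U>\sqrt L}\big]\le e^{-\sqrt L}\big(1+O(p^{-2})\big)^L\le2e^{-\sqrt L}.$$

When $U\le\sqrt L$, a compatible sequence is obtained from the greedy one by prescribing the actions in at most $\sqrt L$ rows. There are $\exp(O(\sqrt L\log L))$ such prescriptions. Fix one, and consider the matrix with columns $\zeta$ and $\Psi_{\pi_j}e_l$, expressed through $Z$. It is independent of $\Phi$, and it has independent rows with sub-Gaussian entries. Each unprescribed row has the covariance that multiplies $\tau$ in (9).

Apply Bernstein's inequality to the entries of its sample covariance. Apply Lemma 1 to its columns and their pairwise sums, each time with accuracy $c\eta/N$. The prescribed rows shift the expectations by only $O(L^{-1/2})$. It follows that (9) fails with probability at most $\exp(-cp/N^2)$.

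The expected number of violating pairs is thus at most
$$e^{O(\log^3p)}\Big(2e^{-\sqrt L}+e^{O(\sqrt L\log L)-cp/N^2}\Big)\longrightarrow0 ,$$
which proves the claim.

**Step 3: the actual iterates.** Now let $\boldsymbol\pi$ be the sequence used by the algorithm. We include in the induction hypothesis that, for $j<k$, the distance $\|w_j-\tilde w_j\|$ decays faster than every power of $p$. The norms $\|w_j\|$ are bounded away from zero. So $\boldsymbol\pi$ is compatible with net points $x_j$ within $2p^{-4}$ of $\hat w_j$, and (9) applies.

For $u\in E$, put $a=\|\Pi u\|$ and $b=\|u-\Pi u\|$, and define $a',b'$ in the same way for $K_ju$. By (4) and (9),
$$a'\le\gamma a+\eta'(a+b),\qquad b'\le(\rho+\eta')(a+b),$$
where $\eta'\to0$ with $\eta$. The spectral radius of this $2\times2$ system tends to $\max(\gamma,\rho)$. For small $\eta$ there is therefore $r<1$ such that
$$\|(\lambda K_j)^iu\|\le Cr^i\|u\|\qquad\text{for }u\in\{h_j,g\}\text{ and }i\le\ell .$$

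The actual matrix $K_j$ is independent of $g$. With high probability $\|g\|\le p$, and $g$ has a component of size at least $1/p$ along a top right singular vector of each power $K_j^i$, $i\le\ell$. Hence $\|(\lambda K_j)^i\|\le Cp^2r^i$ for $i\le\ell$. In particular $\|(\lambda K_j)^\ell\|\le1/2$, and so $\|(I-\lambda K_j)^{-1}\|\le Cp^2$. Finally,
$$w_{j+1}-\tilde w_{j+1}=(I-\lambda K_j)^{-1}\big[(1-\lambda)K_j(w_j-\tilde w_j)+(\lambda K_j)^\ell h_j\big].$$
This decays faster than every power of $p$, while $\|\tilde w_{j+1}\|\le C\|h_j\|\le C$. Inserting (9) into (2) gives (1) and (8) up to errors that vanish with $\eta$. ∎

### 4.3. Influence of λ

In this subsection $w_k$ denotes the limit trajectory. Write $q_k=\|w_k\|^2$ and $\Delta_k=w_{k+1}-w_k$. For $\theta\ne0$, Proposition 2 gives
$$J_k(\lambda)=\frac{\langle m_k,w^*\rangle}{\|w^*\|\sqrt{q_k}} . \tag{10}$$
Since $m_k\to w^*$, the long-run score is governed by $q_k$.

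#### 4.1.1. Closed-form cases

*Proof of Theorem 2.* Here $m_k=0$ for $k\ge1$. Take mutually orthogonal vectors with $q_k=\Gamma^kq_0$, orthogonal to $\mathbb R^d$ for $k\ge1$. The action chosen by $w_i$ is uniform and independent of the offers' components along all later vectors. Conditionally on these components, $y_i$ has mean zero, by the symmetry of the signs. Hence $\langle y_i,y_j\rangle=0$ for $i<j$. By (4),
$$\rho^2\|y_k\|^2=\rho^2\big[V(1-\lambda)^2q_k+\lambda^2q_{k+1}\big]=q_{k+1}.$$
So this sequence solves (8), and Proposition 2 applies. The condition $\Gamma<1$ is (3). ∎

*Proof of Theorem 1, parts 2 and 5.* For λ = 0, (8) gives
$$q_{k+1}=\|m_{k+1}\|^2+\tau\sigma^2+\rho^2Vq_k.$$
Thus $q_k\to\nu^2/(1-\rho^2V)$ if $\rho^2V<1$, and $q_k\to\infty$ otherwise. Part 2 follows from (10).

For any λ we have $\|y_k-Y(w_k)\|\le\lambda\|\Delta_k\|$. As $Y$ is 1-Lipschitz, (8) gives
$$\|\Delta_{k+1}\|\le\|m_{k+2}-m_{k+1}\|+\rho\big((1+\lambda)\|\Delta_k\|+\lambda\|\Delta_{k+1}\|\big).$$
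In part 5 we have $\rho<1/3$, so $\Delta_k$ decays geometrically. Then $q_k$ converges, and its limit solves $q=\nu^2+\rho^2Vq$ whatever λ is. ∎

#### 4.1.2. Oscillations dissipate variance

By (4), $\|y_k\|^2=V\|u_k\|^2+(1-V)\|u_k^\perp\|^2$, where $\|u_k^\perp\|\le\lambda\|\Delta_k\|$. Also,
$$\|u_k\|^2=(1-\lambda)q_k+\lambda q_{k+1}-\lambda(1-\lambda)\|\Delta_k\|^2.$$
Substituting into (8), we get
$$q_{k+1}\le\|m_{k+1}\|^2+\tau\sigma^2+\rho^2V\big[(1-\lambda)q_k+\lambda q_{k+1}\big]-\rho^2\lambda(V-\lambda)\|\Delta_k\|^2 . \tag{11}$$
For $0<\lambda<V$, every movement of the iterate lowers this bound. It remains to show that the movement does not die out. Let $\omega_k\in[0,\pi]$ be the angle between $w_k$ and $w_{k+1}$.

**Lemma 3.** *Assume $\sigma>0$. Let $\alpha_0\in[\alpha_{\rm VI},\alpha_{\rm PI})$, with gain $\rho_0$, and let $0<\lambda<\min\big(V,\frac{\rho_0-1}{2\rho_0}\big)$. There is $\bar\omega\in(0,\pi/2]$ such that $\omega_k\ge\bar\omega$ for all $k$ and all $\alpha$ in a neighborhood of $\alpha_0$.*

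*Proof.* We have $\lambda\rho_0<\sqrt V<1$, so limit trajectories exist near $\alpha_0$. Their norms are bounded below, and by (4) and (8),
$$\rho\sqrt V\big((1-\lambda)\|w_k\|-\lambda\|w_{k+1}\|\big)\le\|w_{k+1}\|\le C+\rho\big((1-\lambda)\|w_k\|+\lambda\|w_{k+1}\|\big).$$
Ratios of consecutive norms are therefore bounded above and below, uniformly in $k$ and in $\alpha$ near $\alpha_0$.

**Collinearity propagates backward.** By (8), the vectors $w_{j+1}$ have the same Gram matrix as the vectors $(m_{j+1},\sqrt\tau\sigma,\rho y_j)$. Suppose $w_j$ and $w_{j+1}$ are collinear, with $j\ge1$. Then $y_{j-1}$ is a multiple of $y_j$, which is a multiple of $Y(w_j)$. So $y_{j-1}$ agrees almost everywhere with a continuous function of the offers.

However, $S_wu$ jumps by $\langle\psi_1-\psi_2,u\rangle$ across the boundary between the actions $\psi_1$ and $\psi_2$. This jump vanishes identically only if $u$ is a multiple of $w$. Since $\lambda>0$, it follows that $w_{j-1}$ and $w_j$ are collinear.

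**Reduction to three nearly equal iterates.** Suppose the lemma fails. Then there are ratios $\alpha_n\to\alpha_0$ for which some angle is below $1/n$. Let $k=k_n$ be the first time this happens.

If $k_n$ had a bounded subsequence, we could pass to a limit and propagate collinearity back to $w_0$ and $w_1$. This is impossible, since $w_0\in\mathbb R^d$ and $\|n_1\|^2\ge\tau\sigma^2$. Hence $k_n\to\infty$, $\omega_k\to0$ and $\omega_k<\omega_{k-1}$.

Divide $w_{k-2},\dots,w_{k+1}$ by $\|w_k\|$, and take a subsequence along which their Gram matrix and $\nu/\|w_k\|$ converge. We obtain nonzero vectors $x_{-2},\dots,x_1$ and a number $\bar\nu\ge0$ such that
$$\langle x_{i+1},x_{j+1}\rangle=\bar\nu^2+\rho_0^2\langle\bar y_i,\bar y_j\rangle,\qquad -2\le i,j\le0,$$
where $\bar y_j=S_{x_j}((1-\lambda)x_j+\lambda x_{j+1})$. The backward argument applies to these equations too, so all four vectors are collinear. We claim that $x_{-1}=x_0=x_1$.

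If $\bar\nu>0$, the collinear vectors $(\bar\nu,\rho_0\bar y_j)$ share a nonzero coordinate. They are therefore equal, which gives the claim.

If $\bar\nu=0$, then $\rho_0^2V=1$, since otherwise (11) would bound $q_k$ uniformly near $\alpha_0$. Write $\bar y_j=b_jY(\hat x_0)$, where $b_j=(1-\lambda)\|x_j\|\pm\lambda\|x_{j+1}\|$. Then $|b_j|=\|x_{j+1}\|$, which forces $b_j>0$. So $x_{-1},x_0,x_1$ have positive inner products. For $j=-1,0$ the sign in $b_j$ is thus positive, and $\|x_{j+1}\|=\|x_j\|$. The claim follows.

Consequently $\omega_{k-1}\to0$, and the ratios between the norms of $w_{k-1},w_k,w_{k+1}$ tend to one.

**Small angles expand.** By (4) and (5), for $j=k-1,k$,
$$\angle\big(y_j,Y(w_j)\big)=\frac{\lambda+o(1)}{\sqrt V}\,\omega_j,\qquad \angle\big(Y(w_{k-1}),Y(w_k)\big)=\frac{1+o(1)}{\sqrt V}\,\omega_{k-1}.$$
By the triangle inequality for angles, $\chi=\angle(y_{k-1},y_k)$ satisfies
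$$\sqrt V\,\chi\ge(1-\lambda-o(1))\,\omega_{k-1}-(\lambda+o(1))\,\omega_k .$$

On the other hand, (8) and Cauchy–Schwarz give
$$\|w_k\|\|w_{k+1}\|(1-\cos\omega_k)\ge\rho^2\|y_{k-1}\|\|y_k\|(1-\cos\chi).$$
Since $\|y_j\|/\|w_k\|\to\sqrt V$ for $j=k-1,k$, this yields $\omega_k\ge(\rho_0\sqrt V-o(1))\chi$. Combining the two estimates,
$$(1+\lambda\rho_0+o(1))\,\omega_k\ge\big((1-\lambda)\rho_0-o(1)\big)\,\omega_{k-1}.$$
Our assumption on λ says that $(1-\lambda)\rho_0>1+\lambda\rho_0$. This contradicts $\omega_k<\omega_{k-1}$. ∎

*Proof of Theorem 1, parts 3 and 4.* Lemma 3 gives $\|\Delta_k\|^2\ge\sin^2\bar\omega\cdot\max(q_k,q_{k+1})$. Set
$$V'=V-\lambda(V-\lambda)\sin^2\bar\omega<V.$$
Then (11) implies
$$q_{k+1}\le\|m_{k+1}\|^2+\tau\sigma^2+\rho^2V'\big[(1-\lambda)q_k+\lambda q_{k+1}\big].$$
Whenever $\rho^2V'<1$, we get $\limsup_kq_k\le\nu^2/(1-\rho^2V')$, and hence
$$\liminf_{k\to\infty}J_k(\lambda)\ge\frac{\|w^*\|}{\nu}\sqrt{1-\rho^2V'} .$$

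For part 3, take $\alpha_0=\alpha$ and compare with part 2 and with part 1, which is proved below. For part 4, take $\alpha_0=\alpha_{\rm VI}$. The same $V'$ works on a neighborhood of $\alpha_{\rm VI}$, and $\rho^2V'<1$ holds on a smaller neighborhood. ∎

### 4.4. Collapse of LSPI

We now prove part 1 of Theorem 1, where $\lambda=1$ and $\rho\ge1$, so that Proposition 2 does not apply. The idea is as follows. For a given pattern, the reward noise almost certainly produces a very large solution. A very large solution can lead to only a few next patterns, and we can take a union bound over those.

Let $W=(G'G'^{\mathsf T})^{-1/2}G'$, which has orthonormal rows, and let $\sigma'=\sigma/(\gamma\sqrt v)$. The last $p-d$ rows of (2) can be written
$$B_{\pi_k}w_{k+1}=z,\qquad B_\pi=T-\frac{W\Psi_\pi}{\sqrt p},\qquad z=\frac{\sigma'W\zeta}{\sqrt p},$$
where $T=\big[\,0,\ (\gamma^2vp\,G'G'^{\mathsf T})^{-1/2}\big]$. The matrices $B_\pi$ depend only on $\Phi''$ and the offers. The vector $z\sim N(0,\sigma'^2I/p)$ is independent of them.

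**Step 1: small singular values, uniformly over patterns.** For $t>0$, let $f_\pi(t)=\frac1p\operatorname{tr}(B_\pi B_\pi^{\mathsf T}+t)^{-1}$. For fixed $\pi$, the matrix $W\Psi_\pi$ is standard Gaussian and independent of $T$. The spectral distribution of $TT^{\mathsf T}$ tends to a rescaled Marchenko–Pastur law $H$, with $\int x^{-1}dH(x)=\rho^2$.

We apply the theorem of Dozier & Silverstein (2007) on information-plus-noise matrices, with aspect ratio one and unit noise. It gives $f_\pi(t)\to f(t)$ in probability, where $f$ is positive, decreasing, and satisfies
$$f(t)=\int\frac{dH(x)}{\dfrac{x}{1+f(t)}+t\,(1+f(t))}.$$
This equation implies $f(t)\le t^{-1/2}$. It also implies $f(t)\to\infty$ as $t\downarrow0$, because a finite limit $f_0$ would satisfy $f_0=(1+f_0)\rho^2$.

As a function of the Gaussian matrix, $f_\pi(t)$ is Lipschitz in the Frobenius norm with constant $C_t/p$. A fixed deviation from its conditional mean thus has probability at most $e^{-cp^2}$. There are only $(2A)^L$ patterns, so $\max_\pi|f_\pi(t)-f(t)|\to0$ in probability.

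**Step 2: solutions are large.** If $B_\pi w=z$, then $\|w\|^2\ge z^{\mathsf T}(B_\pi B_\pi^{\mathsf T}+t)^{-1}z$. The right side has conditional mean $\sigma'^2f_\pi(t)$. Given $R$, choose $t$ such that $\sigma'^2f(t)>2R^2$. By Bernstein's inequality there is $c_R>0$ such that, with high probability, every pattern satisfies
$$\mathbb P_z\big(B_\pi w=z\text{ has a solution with }\|w\|\le R\big)\le e^{-c_Rp}. \tag{12}$$

**Step 3: large solutions have few successors.** Let $\mathcal C_\pi(\eta)$ be the set of unit vectors $w$ with $\|B_\pi w\|\le\eta$. We claim that for every $\delta>0$ and every sufficiently small $\eta$, with high probability, the following holds for all $\pi$. The set $\mathcal C_\pi(\eta)$ is covered by $e^{\delta p}$ balls of radius $3\sqrt\eta$, and its vectors have at most $e^{\delta p}$ greedy patterns.

The right singular vectors of $B_\pi$ with singular value at most $\sqrt\eta$, including the kernel, span a space of dimension at most $d+2\eta pf_\pi(\eta)\le3\sqrt\eta\,p$. Every vector of $\mathcal C_\pi(\eta)$ lies within $\sqrt\eta$ of this space. So $(3/\sqrt\eta)^{3\sqrt\eta p}$ balls suffice, with unit centers determined by $B_\pi$. This number is at most $e^{\delta p/2}$ for small $\eta$.

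Put $\varepsilon=\eta^{1/4}$. Call a row *fragile* for a center $x$ if two of its $A$ numbers $|\langle\psi_j,x\rangle|$ are within $2\varepsilon$ of each other. The offers not chosen by $\pi$ are independent of $\Phi$ and $\Psi_\pi$, and every pair of offers contains one of them. Conditionally on $\Phi$ and $\Psi_\pi$, rows are therefore fragile independently, each with probability at most $C\varepsilon$.

For any fixed $\beta>0$, the probability of more than $\beta L$ fragile rows is at most $2^L(C\varepsilon)^{\beta L}$. For small $\eta$, this is small enough for a union bound over all patterns and centers.

In a row that is not fragile, the best action for $x$ wins by more than $2\varepsilon$. If $\|w-x\|\le3\sqrt\eta$, then $\sum_j\|\Psi_j(w-x)\|^2\le CL\eta$. So at most $CL\sqrt\eta$ rows have a product that moves by more than $\varepsilon$. For small $\eta$, the greedy patterns of $w$ and $x$ thus differ in at most $2\beta L$ rows. If $\beta$ was chosen small enough, each ball contributes at most $e^{\delta p/2}$ patterns. This proves the claim.

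**Step 4: iteration.** Fix $k$ and $\delta>0$. Let $\mathcal P_0=\{\pi_0\}$. Let $\mathcal P_{j+1}$ be the set of greedy patterns of vectors in $\bigcup_{\pi\in\mathcal P_j}\mathcal C_\pi(\eta_j)$. These sets depend only on $\Phi''$ and the offers.

Put $R_j=2\sigma'/\eta_j$. By Step 3, we can choose $\eta_{k-1}\le\delta^2$ first, and then $\eta_{k-2},\dots,\eta_0$ in turn, so that with high probability:

- $|\mathcal P_j|\le e^{c_{R_j}p/2}$ for each $j<k$;
- there are at most $e^{\delta p}$ pairs $(\pi,x)$ with $\pi\in\mathcal P_{k-1}$ and $x$ a center for $\mathcal C_\pi(\eta_{k-1})$.

With high probability $\|z\|\le2\sigma'$. By (12), a union bound and induction on $j$, we then have with high probability, for all $j<k$,
$$\pi_j\in\mathcal P_j,\qquad \|w_{j+1}\|>R_j,\qquad \hat w_{j+1}\in\mathcal C_{\pi_j}(\eta_j).$$

Fix $t\in(0,1)$ and take $\delta$ small compared with $t^2$. By Lemma 1(b), with high probability $\|\Pi G\Psi_\pi x\|\le t$ for all the pairs above. Hence $\|\Pi G\Psi_{\pi_{k-1}}\hat w_k\|\le t+C\delta$. The first $d$ rows of (2) read
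$$(I-\gamma M)\Pi\hat w_k=\frac{\theta+\sigma\Pi G\zeta}{\|w_k\|}+\gamma\sqrt v\,\Pi G\Psi_{\pi_{k-1}}\hat w_k ,$$
so $\|\Pi\hat w_k\|\le C(t+\delta)$. Since $t$ and $\delta$ can be arbitrarily small and $w^*\in\mathbb R^d$, the score tends to zero in probability. This completes the proof of Theorem 1. ∎

## Conclusion

In a Gaussian control model with proportionally many samples and features, we proved the effect that motivated LSλPI. On large batches, λ leaves the final performance of the FP method unchanged. On an explicit range of small batches, an intermediate λ strictly beats both Fitted Value Iteration and LSPI, and just below that range it still learns where both fail. The advantage arises because the iterates do not converge: mixing two successive estimates turns policy oscillation into variance reduction.

It remains open whether (3) is the exact learning threshold with nonzero rewards. It is also open whether the effect extends to non-Gaussian features, to full-rank dynamics, and to the Bellman residual version of the algorithm.

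## References

Antos, A., Szepesvári, C., and Munos, R. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71:89–129, 2008.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition, 2010.

Baird, L. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57:764–785, 2011.

Bertsekas, D. P. Approximate policy iteration: A survey and some new methods. *Journal of Control Theory and Applications*, 9:310–335, 2011.

Bertsekas, D. P. and Ioffe, S. Temporal differences-based policy iteration and applications in neuro-dynamic programming. Technical report, MIT, 1996.

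Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

Brellmann, D., Berthier, E., Filliat, D., and Frehse, G. On double descent in reinforcement learning with LSTD and random features. arXiv:2310.05518, 2023.

Dozier, R. B. and Silverstein, J. W. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *Journal of Multivariate Analysis*, 98:678–694, 2007.

Kearns, M. and Singh, S. Bias-variance error bounds for temporal difference updates. In *COLT*, 2000.

Lagoudakis, M. G. and Parr, R. Least-squares policy iteration. *Journal of Machine Learning Research*, 4:1107–1149, 2003.

Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of least-squares policy iteration. *Journal of Machine Learning Research*, 13:3041–3074, 2012.

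Molgedey, L., Schuchhardt, J., and Schuster, H. G. Suppressing chaos in neural networks by noise. *Physical Review Letters*, 69:3717–3719, 1992.

Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.

Scherrer, B. Performance bounds for λ policy iteration and application to the game of Tetris. *Journal of Machine Learning Research*, 14, 2013.

Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B., and Geist, M. Approximate modified policy iteration and its application to the game of Tetris. *Journal of Machine Learning Research*, 16:1629–1676, 2015.

Sompolinsky, H., Crisanti, A., and Sommers, H. J. Chaos in random neural networks. *Physical Review Letters*, 61:259–262, 1988.

Thiery, C. and Scherrer, B. Least-squares λ policy iteration: Bias-variance trade-off in control problems. In *ICML*, 2010.

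Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
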